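# Breakdown of the ⟨√k⟩ law for the modularity of random simple graphs with given degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine up to which density the modularity $Q$ of a uniformly random simple graph with prescribed degrees has the order $\langle\sqrt k\rangle/\langle k\rangle$ predicted by Reichardt and Bornholdt. Let $1\ll\langle k\rangle\ll N$, and let the largest degree be at most a small constant times $N$. If the rescaled degrees converge, with their third moment, to a law with at least three positive values, the predicted order is correct if and only if $\langle k\rangle=O(N^{4/5})$. Beyond this point $Q$ is asymptotic to an explicit multiple of $(\langle k\rangle/N)^2$. If the law has no atoms, there are then essentially two communities: the nodes of intermediate degree, and all others. We also find the order of $Q$ for scale free degrees with any exponent $\kappa>2$. For $\kappa=3$ the prediction ends at $\langle k\rangle\asymp(N/\ln^2N)^{2/3}$. For $\kappa=2$ and degrees up to about $N/2$, we give sequences for which the prediction tends to 0 while every simple realization has $Q\to1$.

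---

Consider a simple graph with $N$ nodes, $M$ edges, adjacency matrix $A$ and degrees $k_i\ge1$. The modularity [1] of a partition of the nodes into parts $I$ is
$$q=\frac1{2M}\sum_I \mathbf 1_I^TB\,\mathbf 1_I,\qquad B=A-\frac{kk^T}{2M}.\tag{1}$$
We write $Q$ for its maximum over all partitions and $Q_2$ for its maximum over partitions into at most two parts. Even random graphs can have large $Q$ [2]. A measured value is therefore commonly compared with that of a randomly rewired graph with the same degrees [3].

For such comparisons, Reichardt and Bornholdt (RB) [4] derived with the replica method the estimates
$$Q_2\approx0.765\,\frac{\langle\sqrt k\rangle}{\langle k\rangle},\qquad Q\approx0.97\,\frac{\langle\sqrt k\rangle}{\langle k\rangle}\tag{2}$$
for dense graphs with arbitrary degree distribution. Here $\langle\cdot\rangle$ is the average over nodes. They treat the edges as independent with probabilities $k_ik_j/2M$, drop the squares of these probabilities, and assume that all parts have the same degree distribution.

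Rigorous work has since supported the order of magnitude in (2). Dembo, Montanari and Sen [5] obtained the Parisi constant for bisections of Erdős–Rényi (ER) and random regular graphs of large constant degree. McDiarmid and Skerman [6] proved $Q\asymp\langle k\rangle^{-1/2}$ for ER graphs with $1\le\langle k\rangle\le0.99N$. Agdur, Kamčev and Skerman [7] found the same order for a large family of graphs with independent edges and given expected degrees. They also proved a deterministic lower bound of this order for $\langle k\rangle=o(N^{1/10})$, under mild conditions on the degrees. See [8] for a survey.

The uniform ensemble of *simple* graphs with given degrees, which rewiring is meant to sample, behaves differently. Park and Newman [9] explained that excluding multiple edges correlates the degrees of neighbors, and described this by edge probabilities $x_ix_j/(1+x_ix_j)$. That description was justified for dense graphs in [10, 11], and by Mehrdad [12] down to polylogarithmic mean degree. For nearly regular sequences, Liebenau and Wormald [13] computed the leading correction to $k_ik_j/2M$. It is negative semidefinite, so it creates no communities.

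Here we show that the following correction does create communities, and we find the density at which it overtakes (2). Theorem 1 treats degree distributions with a third moment. Theorem 2 treats scale free distributions with exponent $\kappa>2$, and Theorem 3 gives an extreme example at $\kappa=2$. We know of no earlier determination of these thresholds. They concern the uniform ensemble and do not contradict the results for independent edges.

Put $w_i=k_i/\langle k\rangle$ and $p=\langle k\rangle/N$, so that $2M=N^2p$. Except in Theorem 3, we assume that the degree sum is even and that, as $N\to\infty$,
$$\langle k\rangle\to\infty,\qquad p\to0,\qquad\langle w^{1+\theta}\rangle\le C_0,\qquad\max_ik_i\le\varepsilon N,\tag{3}$$
with constants $\theta\in(0,1]$, $C_0$ and $\varepsilon$ satisfying $C_0\varepsilon^\theta\le1/20$. The graph is uniform among the simple graphs with these degrees; Lemma 2 shows that there are such graphs. By Hölder's inequality, (3) implies $\langle\sqrt k\rangle/\langle k\rangle\asymp\langle k\rangle^{-1/2}$.

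Positive constants $c,C$ may depend on the hypotheses but not on $N$, which is taken large. "Whp" means with probability tending to one. Powers of vectors are taken entrywise. For a matrix $R$ we set $\|R\|=\max s^TRt$ over $s,t$ with entries in $[-1,1]$.

Since $B\mathbf 1=0$, bi-partitioning is the Ising problem $Q_2=\max_{S_i=\pm1}S^TBS/4M$. Call a real vector $g$ *admissible* if $\max g-\min g\le2$. Shift such a vector into $[-1,1]^N$ and draw independent spins with these means. The expectation of $S^TBS$ differs from $g^TBg$ only through the diagonal, by at most $\sum k_i^2/2M\le N$. Hence
$$Q_2\ge\frac{g^TBg-N}{4M}\qquad\text{for admissible }g.\tag{4}$$

We begin by constructing the edge probabilities that replace $k_ik_j/2M$.

**Lemma 1.** *Under (3) there are $x_i=\sqrt p\,\omega_i>0$ such that the matrix*
$$P_{ij}=\frac{x_ix_j}{1+x_ix_j}\quad(i\ne j),\qquad P_{ii}=0,$$
*has row sums $k_i$. Nodes of equal degree have equal $x_i$. Moreover $w_i/2\le\omega_i\le2w_i$, the ratio $\omega_i/w_i$ tends to 1 uniformly for bounded $w_i$, and $\sum_jP_{ij}(1-P_{ij})\ge k_i/5$.*

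*Proof.* Let $\pi_i=k_i/2M\le1/\langle k\rangle$ and
$$\eta_i=\sum_j\pi_j\min(1,pw_iw_j)\le C_0(pw_i)^\theta\le1/20 .$$
For $a\in[1,2]^N$ put $\bar a=\sum_j\pi_ja_j$ and $\omega_i=w_ia_i/\sqrt{\bar a}$. The row sums are correct exactly when $a_i=1/\Theta_i(a)$ for all $i$, where
$$\Theta_i(a)=\sum_{j\ne i}\frac{\pi_ja_j/\bar a}{1+x_ix_j}.$$
As $x_ix_j\le4pw_iw_j$, we have $1\ge\Theta_i\ge1-2\pi_i-8\eta_i\ge1/2$. Brouwer's theorem gives a solution, and it satisfies $1\le a_i\le1+4\pi_i+16\eta_i$. In particular $\bar a\le1+4/\langle k\rangle+16C_0^2p^\theta\to1$. This proves the claims about $\omega_i$.

The difference $k_i-k_j=\sum_{l\ne i,j}(P_{il}-P_{jl})$ has the sign of $x_i-x_j$. Finally, $\sum_jP_{ij}^2\le16k_i\eta_i\le4k_i/5$. ∎

Let $\Pr_P$ be the law of a graph with independent edges of probabilities $P_{ij}$, and let $D$ be its degree vector. The probability of a graph is proportional to $\prod_ix_i^{D_i}$, so conditioning on $D=k$ gives the uniform ensemble. We compare the two ensembles by conditioning, as in [11, 12]. To locate the thresholds up to constant factors, we need a version that loses no logarithm there.

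Let $r\le2\sqrt M$ be the number of distinct degrees, and set $T=N+r\ln N$ and $\sigma=\sqrt{T/M}$. If $p\le(\ln N)^{-2}$, then $T\le3N$ and $\sigma=O(\langle k\rangle^{-1/2})$. Otherwise $\sigma\le N^{-1/2+o(1)}$. In all cases
$$\sigma=O(\langle k\rangle^{-1/2})+o(p^2).\tag{5}$$

**Lemma 2.** *Under (3),*
$$\Pr\nolimits_P(D=k)\ge e^{-CT}\prod_ik_i^{-1/2},\tag{6}$$
*and in the uniform ensemble, whp,*
$$\|A-P\|\le CM\sigma.\tag{7}$$

*Proof.* Group the nodes into $r$ classes of equal prescribed degree. Let $\Omega$ be the set of graphs in which every class has its prescribed *total* degree. The logarithm of the probability of a graph is an affine function of these totals, and their means are the prescribed values. Each graph in $\Omega$ therefore has probability $e^{-H}$, where $H$ is the entropy of $\Pr_P$. We first show that
$$\Pr\nolimits_P(\Omega)\ge N^{-Cr}.\tag{8}$$

Index coordinates by the node pairs $e$. Let $U$ be the matrix, of rank $r$, that maps edge weights to class totals, and consider the polytope $\{v:0\le v_e\le1,\ Uv=UP\}$. Borrowing the random weights of [14], maximize $\sum_e L_ev_e$ over it, where the $L_e$ are independent and $\Pr(L_e\ge-\beta)=e^\beta/(1+e^\beta)$.

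There is an optimal extreme point $v$ with a basis $J$ of $r$ coordinates, such that the following holds. If $\beta$ is the vector in the row space of $U$ that equals $-L$ on $J$, then each $e\notin J$ has either $v_e=1$ and $L_e+\beta_e\ge0$, or $v_e=0$ and $L_e+\beta_e\le0$. For fixed $(v,J)$, and given the weights on $J$, these conditions have probability
$$\prod_{e\notin J}\frac{e^{\beta_ev_e}}{1+e^{\beta_e}}.$$
The same product over all $e$ is at most $e^{-H}$. Indeed $\beta\cdot v=\beta\cdot P$, and $\ln(1+e^{\beta_e})-\beta_eP_e$ is at least the entropy of edge $e$.

With probability at least $1/2$, all $|L_e|\le3\ln N$. In that case each factor with $e\in J$ is at least $1/(2N^3)$. There are at most $N^{2r}$ choices of $J$, so a union bound shows that the polytope has at least $e^HN^{-Cr}$ extreme points.

We round these points by the classical odd cycle argument [15]. The fractional coordinates of an extreme point form a multigraph on the classes, with loops allowed. The corresponding columns of $U$ are independent, so no component has more edges than classes. The totals are integers, so no class has degree one. Every component is thus a cycle, which is odd by independence. Consecutive values on a cycle sum to 1, so all equal $1/2$. Since $\sum_ev_e=M$, the number of cycles is even.

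An odd cycle can be rounded alternately up and down so that only one chosen class total changes, by $+1$ or $-1$ as we wish. Pair up the cycles. For each pair, choose a class on either cycle and flip one coordinate joining the two classes; this coordinate is integral. Then round both cycles to restore the totals. The result lies in $\Omega$ and differs from the half-integral point $v$ in at most $2r$ coordinates. At most $N^{Cr}$ extreme points give the same graph, which proves (8).

Next we use the known fact [16] that balancing degrees cannot reduce the number of graphs. Suppose $d_i\ge d_j+2$, and fix everything except the way in which $i$ and $j$ share the $n$ other nodes adjacent to exactly one of them. There are $\binom nu$ ways, with $2u-n=d_i-d_j$. Moving one unit of degree from $i$ to $j$ gives $\binom n{u-1}\ge\binom nu$ ways. Such moves within classes lead from any degree vector $d$ occurring in $\Omega$ to $k$. Therefore $\Pr_P(D=d)\le\Pr_P(D=k)$ for these $d$.

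Let $Y=\sum_i|D_i-k_i|/\sqrt{k_i}$. We have
$$\mathbb E_P\,e^{\lambda(A_e-P_e)}\le e^{\lambda^2P_e}\qquad(|\lambda|\le1).\tag{9}$$
Summing over the $2^N$ choices of signs in $Y$ gives $\mathbb E_Pe^{Y/2}\le2^Ne^{N/2}$. By (8), $\Pr_P(Y>C'T)\le\Pr_P(\Omega)/2$ for a large constant $C'$. The number of integer vectors with $Y\le C'T$ is at most
$$e^{C'T}\prod_i\sum_{n\in\mathbb Z}e^{-|n|/\sqrt{k_i}}\le e^{C'T}\prod_i3\sqrt{k_i}.$$
Dividing $\Pr_P(\Omega)/2$ by this number gives (6).

For (7), fix $s,t\in\{\pm1\}^N$ and tilt $\Pr_P$ by $\exp[\sigma s^T(A-P)t]$. The edges remain independent, and their variances change by bounded factors. Order the nodes and expose, node by node, the edges to later nodes. A sum of independent Bernoulli variables with variance $V$ takes no value with probability above $C(1+V)^{-1/2}$. The tilted probability of $D=k$ is therefore at most
$$C^N\prod_i(1+V_i)^{-1/2},\qquad V_i=\sum_{j\text{ after }i}P_{ij}(1-P_{ij}).$$

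Choose the order by independent uniform labels $u_i\in[0,1]$. Given $u_i$, the sum $V_i$ has mean $\mu\ge(1-u_i)k_i/5$ and variance at most $\mu/4$. Chebyshev's inequality gives $\Pr(V_i<\mu/2)\le1/\mu$, and hence $\mathbb E[\ln(1+V_i)\mid u_i]\ge\ln\mu-2$. So some order has $\sum\ln(1+V_i)\ge\sum\ln k_i-CN$.

On division by (6) the factors $k_i^{-1/2}$ cancel. With (9), we obtain in the uniform ensemble
$$\mathbb E\exp[\sigma s^T(A-P)t]\le e^{4\sigma^2M+CT}=e^{(4+C)T}.$$
Markov's inequality and a union bound over the $4^N$ pairs $(s,t)$ give (7), since $T/\sigma=M\sigma$. ∎

We can now show that fluctuations alone produce modularity of the order (2). We split pairs of nodes, as in [6], and turn a two-sided discrepancy into a one-sided one in the manner of [17].

**Lemma 3.** *Under (3), if $p\le(\ln N)^{-2}$, then whp $Q_2\ge c\langle k\rangle^{-1/2}$.*

*Proof.* Choose a constant $w_0$ such that the nodes with $w_i>w_0$ have total degree at most $M/10$. Match the other nodes into pairs of equal degree. At most one node of each degree is left over, with total degree at most $(w_0\langle k\rangle)^2=o(M)$. At most $N/2=o(M)$ edges lie inside pairs. Thus at least $0.8M$ edges join different pairs.

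Under $\Pr_P$, two given pairs are joined by more than one edge with probability $O(p^2)$, and these events are independent. The probability that at least $M/10$ of them occur is at most $(Cp)^{M/10}$. The right side of (6) is at least $e^{-CM}$ and $p\to0$, so whp fewer than $M/10$ occur in the uniform ensemble. Then at least $0.4M$ couples of pairs are joined by exactly one edge.

For a pair $u=\{i,j\}$ let $f_u=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, and put $\Gamma_{uv}=f_u^TAf_v$. Since $f_u^TPf_v=0$ for $u\ne v$, (7) gives $\|\Gamma\|\le CM\langle k\rangle^{-1/2}$. If row $u$ has $n_u$ entries $\pm1$, then $n_u\le2w_0\langle k\rangle$ and $\sum n_u\ge0.8M$.

Take uniform random signs $s$ and let $t=\operatorname{sign}(\Gamma s)$. Khintchine's inequality gives
$$\mathbb E\,t^T\Gamma s\ge c\sum_u\sqrt{n_u}\ge c'M\langle k\rangle^{-1/2}.$$
Also $\mathbb E\,s^T\Gamma s=\operatorname{tr}\Gamma\ge-N$. Consequently
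$$\mathbb E\,(s+\delta t)^T\Gamma(s+\delta t)\ge-N+(2c'\delta-C\delta^2)M\langle k\rangle^{-1/2}.$$
Fix a small $\delta>0$. The vector $g=\frac12\sum_u(s_u+\delta t_u)f_u$ is admissible and orthogonal to $k$, so $g^TBg=g^TAg$. Now apply (4). ∎

We turn to the modularity carried by $P$ itself, and work from now on under (7). For all $i,j$, including $i=j$, set $z=x_ix_j$ and
$$K_{ij}=\frac z{1+z},\qquad(R_m)_{ij}=\frac{z^{m+1}}{1+z},\qquad\rho_m=\frac1{2M}\sum_{i,j}(R_m)_{ij}.$$
Entrywise,
$$K=z-R_1=z-z^2+R_2=z-z^2+z^3-R_3.\tag{10}$$
This expansion contains the mechanism. The term $z$ is removed by the null model in (1). The term $-z^2$ is antiferromagnetic but has rank one, so a partition avoids it by meeting one linear constraint. The term $z^3$ is ferromagnetic.

The matrix $\bar B=P-kk^T/2M$ annihilates $\mathbf 1$, and
$$g^T\bar Bg=g^TPg-\frac{(\mathbf 1^TPg)^2}{2M}\le g^TKg.\tag{11}$$
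Given a partition, put $g_I=\mathbf 1_I-c_I\mathbf 1$ with $c_I=(x\cdot\mathbf 1_I)/(x\cdot\mathbf 1)$. Then $g_I\perp x$, and pointwise $|g_I|\le1$ and $\sum_I|g_I|\le2$. Giving each part an independent random sign shows that $\sum_I\mathbf 1_I^T(A-P)\mathbf 1_I\le\|A-P\|$. By (10) and (11), every partition therefore satisfies
$$q\le\frac1{2M}\sum_Ig_I^TKg_I+C\sigma\le2\min(\rho_1,\rho_2)+C\sigma.\tag{12}$$

Conversely, let $m\in\{1,2\}$, and let $g$ be admissible and orthogonal to $x,\dots,x^m$. Then $|g|\le2$ and $Kg=(-1)^mR_mg$, so $|\mathbf 1^TPg|\le4M\rho_m+2N$. Equations (4), (7) and (11) give
$$Q_2\ge(-1)^m\frac{g^TR_mg}{4M}-4\rho_m^2-C\sigma.\tag{13}$$

We evaluate these bounds first for degree distributions with a third moment. For a random variable $W\ge0$ with mean 1 and $\mathbb EW^3<\infty$, let $\mathbb E^*f=\mathbb E[Wf(W)]$. This is the average over the end of a random edge. Define
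$$\Lambda=\min_b\mathbb E^*|h_b|,\qquad h_b(w)=w^2-bw-\mathbb E^*(W^2-bW).\tag{14}$$
If the support of $W$ has at least three positive points, the minimum is attained, and $\Lambda>0$ because a quadratic has at most two roots. Let $h=h_b$ be a minimizer. It has mean zero, so it has real roots $w_-<w_+$.

**Theorem 1.** *Assume (3). Suppose that the empirical law of the $w_i$ converges, together with its third moment, to that of a variable $W$ with $\mathbb EW^3<\infty$ and at least three positive points in its support. Then whp*
$$Q,\ Q_2=\Big(\frac{\Lambda^2}2+o(1)\Big)p^2+O(\langle k\rangle^{-1/2}),\tag{15}$$
$$Q\asymp Q_2\asymp\frac{\langle\sqrt k\rangle}{\langle k\rangle}+\frac{\langle k\rangle^2}{N^2}.\tag{16}$$
*Thus (2) has the correct order if and only if $\langle k\rangle=O(N^{4/5})$.*

*If moreover $\langle k\rangle/N^{4/5}\to\infty$ and $W$ has no atoms, then whp every partition with $q\ge(1-o(1))Q$ has two parts that agree with $\{i:w_-<w_i<w_+\}$ and its complement, up to nodes of total degree $o(M)$.*

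*Proof.* The values $w_i^3$ are uniformly integrable. With Lemma 1, this gives $\langle|\omega^j-w^j|\rangle\to0$ for $j=1,2,3$, as well as $\rho_2=O(p^2)$ and $\rho_3=o(p^2)$.

Put $\xi_I=\langle\omega^2g_I\rangle$. By (10) and (12), uniformly over partitions,
$$q\le\sum_I\big(-p\,\xi_I^2+p^2\langle\omega^3g_I\rangle^2\big)+o(p^2)+C\sigma .$$
Let $\mu_I=\langle wh(w)\mathbf 1_I\rangle$. Since $\langle\omega g_I\rangle=0$, we have $\langle\omega^3g_I\rangle=b\xi_I+\mu_I+e_I$, where
$$\sum_I|e_I|\le2\langle|\omega h(\omega)-wh(w)|\rangle+|\langle wh(w)\rangle|=o(1).$$
Apply $(u+v)^2\le(1+\sqrt p)u^2+(1+1/\sqrt p)v^2$ with $v=b\xi_I$. The terms in $v^2$ are absorbed by $-p\xi_I^2$, which leaves
$$q\le p^2\Big(\sum_I\mu_I^2+o(1)\Big)+C\sigma.\tag{17}$$
The positive $\mu_I$ sum to at most $\Lambda/2+o(1)$, and so do the absolute values of the negative ones. Hence $\sum\mu_I^2\le\Lambda^2/2+o(1)$. With (5), this is the upper bound in (15).

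For the lower bound we use the optimality condition in (14). It provides a function $s$ with $|s|\le1$, equal to $\operatorname{sign}h$ away from the roots, such that $\operatorname{Cov}^*(W,s)=0$. It follows that $\operatorname{Cov}^*(W^2,s)=\mathbb E^*[hs]=\Lambda$.

Choose a continuous $\tilde s$ with $|\tilde s|\le1$ and $\mathbb E^*[(1+W^2)|s-\tilde s|]$ arbitrarily small. Let $\psi(w)=w/(1+w)$, so that $\operatorname{Cov}^*(W,\psi)>0$. Set
$$g_i=\frac{\tilde s(w_i)-d_0-d_1\psi(w_i)}{1+|d_1|},$$
with $d_0,d_1$ determined by $\langle\omega g\rangle=\langle\omega^2g\rangle=0$. This vector is admissible. The coefficient $d_1$ converges to $\operatorname{Cov}^*(W,\tilde s)/\operatorname{Cov}^*(W,\psi)$, which is arbitrarily small. The limit of $\langle\omega^3g\rangle$ is therefore arbitrarily close to $\Lambda$. Since
$$\frac{g^TR_2g}{4M}=\frac{p^2}2\langle\omega^3g\rangle^2+O(\rho_3),\tag{18}$$
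(13) completes the proof of (15).

Equation (15) gives the upper bound in (16). It gives the lower bound when $p^2$ exceeds a large constant times $\langle k\rangle^{-1/2}$. Otherwise $p=O(N^{-1/5})$ and Lemma 3 applies.

Finally, let $\langle k\rangle/N^{4/5}\to\infty$, so that $\sigma=o(p^2)$. By (17), a nearly optimal partition has $\sum\mu_I^2\ge\Lambda^2/2-o(1)$. This forces one part with $\mu_I\to\Lambda/2$ and one with $\mu_I\to-\Lambda/2$. For the first,
$$\langle w|h(w)|\,\mathbf 1_{I\triangle\{h>0\}}\rangle=\langle w\max(h,0)\rangle-\mu_I\to0 .$$
As $W$ has no atom at $w_\pm$, the symmetric difference has total degree $o(M)$. The second part is treated in the same way. ∎

For example, let the degrees be spread evenly between 1 and about $2\langle k\rangle$. The conditions $\mathbb E^*h=0$ and $\operatorname{Cov}^*(W,\operatorname{sign}h)=0$ give $w_-\approx0.80$, $w_+\approx1.75$ and $\Lambda^2/2\approx0.0166$. Above the threshold, the nodes of lowest and of highest degree thus form a single community. The parts are determined by degree, in contrast to the assumption behind (2).

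Broad distributions lower the threshold. Let $F(t)$ be the fraction of nodes with $w_i\ge t$. We call the degrees scale free with exponent $\kappa=\alpha+1>2$ if
$$F(t)\le C_1t^{-\alpha}\quad(t\ge1),\qquad F(t)\ge c_1t^{-\alpha}\quad\big(1\le t\le c_1\min(N^{1/\alpha},1/p)\big).\tag{19}$$
This covers the quantile sequences of both families considered by RB, namely $k^{-\kappa}$ above a minimum degree and $(k+\Delta k)^{-\kappa}$, when they are truncated at $\varepsilon N$.

**Theorem 2.** *Under (3) and (19), whp*
$$Q\asymp Q_2\asymp\frac{\langle\sqrt k\rangle}{\langle k\rangle}+\varphi,\qquad
\varphi=\begin{cases}p^{\kappa-2}\ln(1/p),&2<\kappa<4,\ \kappa\ne3,\\ p^{\kappa-2}\ln^2(1/p),&\kappa=3\text{ or }4,\\ p^2,&\kappa>4.\end{cases}\tag{20}$$

*Proof.* Take $m=1$ if $\alpha\le2$ and $m=2$ otherwise, so that $m<\alpha$. By (19), the fraction of pairs with $w_iw_j\ge t\ge1$ is $\langle F(t/w)\rangle\le Ct^{-\alpha}(1+\ln t)$. Using $R_m\le\min(z^{m+1},z^m)$ and $z\le4pw_iw_j$, we get
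$$\rho_m\le Cp^m+Cp^m\int_1^{1/p}t^{m-\alpha}(1+\ln t)\,dt+Cp^{m-1}\int_{1/p}^\infty t^{m-1-\alpha}(1+\ln t)\,dt\le C'\varphi .$$
The upper bound follows from (12) and (5), since $\varphi\ge p^2$.

For the lower bound, we may assume that $\varphi\ge C_2\langle k\rangle^{-1/2}$ with a large constant $C_2$. Otherwise $p=O(N^{-1/5})$ and Lemma 3 suffices. By (13), it is enough to find an admissible $g\perp x,\dots,x^m$ with
$$(-1)^m\frac{g^TR_mg}{2M}\ge c\varphi,\tag{21}$$
where $c$ does not depend on $C_2$.

Any vector $f$ can be made orthogonal to $x,\dots,x^m$ by a correction
$$g=f-d_0\mathbf 1-d_1\chi,\qquad|d_0|+|d_1|\le C\sum_{j=1}^m|\langle\omega^jf\rangle|.\tag{22}$$
Here $\chi$ is the indicator of $\omega_i\ge t_0$, for a large constant $t_0$. For $m=1$ take $d_1=0$. For $m=2$ the linear system has bounded coefficients, and its determinant is at least $\langle\omega\chi\rangle(t_0\langle\omega\rangle-\langle\omega^2\rangle)\ge c$.

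Suppose $\alpha>3$. Let $f$ be the indicator of $\omega_i\ge t_1$, for another large constant $t_1$. Then $|d_0|+|d_1|\le C\langle\omega^3f\rangle/t_1$. So $g$ is admissible and $\langle\omega^3g\rangle\ge\langle\omega^3f\rangle/2\ge c$. Uniform integrability again gives $\rho_3=o(p^2)$, and (18) yields (21).

Suppose $\alpha\le3$. The assumption on $\varphi$ gives $N\ge1/(p\varphi^2)\ge p^{-\alpha}$, so both bounds in (19) hold up to $t=c_1/p$. Fix a large constant $Z$ and let $n_0=\lfloor\ln(1/p)/(4\ln Z)\rfloor$. For $|n|\le n_0$, the shell $\{i:Z^n\le x_i<Z^{n+1}\}$ contains $\asymp Np^{\alpha/2}Z^{-\alpha n}$ nodes. The sum of $R_m/2M$ between shells $n$ and $n'$ is therefore $\asymp p^{\alpha-1}\gamma(n+n')$, where
$$\gamma(j)=Z^{(m+1-\alpha)j}\quad(j\le0),\qquad\gamma(j)=Z^{(m-\alpha)j}\quad(j\ge0).$$
This function decays exponentially for $j\to+\infty$. It also does so for $j\to-\infty$, unless $\alpha=m+1$, when it equals 1 for all $j\le0$.

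Let $f_+$ and $f_-$ be the indicators of the unions of the shells with $1\le n\le n_0$ and with $-n_0\le n\le-1$. The sum $\sum_{n,n'=1}^{n_0}\gamma(n-n')$ has order $n_0^2$ if $\alpha=m+1$, and order $n_0$ otherwise. Hence
$$\frac{f_+^TR_mf_-}{2M}\ge c\varphi,\qquad\frac{f_+^TR_mf_+}{2M}=O(p^{\alpha-1})=o(\varphi),\qquad\frac{f_-^TR_mf_-}{2M}\le\rho_m\le C\varphi .$$
For $f=f_++(-1)^m\delta f_-$ this gives
$$(-1)^m\frac{f^TR_mf}{2M}\ge\big(2c\delta-C\delta^2-o(1)\big)\varphi .$$
Fix a small $\delta>0$. The vector $f$ is supported on $\omega_i\ge p^{-1/4}$ and $m<\alpha$, so the correction (22) is $o(1)$. It changes the left side by $o(\rho_m)$ and leaves $g$ admissible. This proves (21). ∎

For $2<\kappa\le4$, the two terms of (20) balance at
$$\langle k\rangle\asymp\left(\frac{N^{\kappa-2}}{(\ln N)^j}\right)^{2/(2\kappa-3)},\tag{23}$$
with $j=2$ for $\kappa=3,4$ and $j=1$ otherwise. The exponent of $N$ is $4/5$ at $\kappa=4$. It is $2/3$ at the value $\kappa=3$ simulated by RB, and tends to zero as $\kappa\to2$.

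The exponent $\kappa=2$ is known to be critical for the existence of simple graphs with power law degrees [18]. There the discrepancy with (2) becomes as large as possible, and no randomness is needed.

**Theorem 3.** *Let $4\le\nu=o(N)$ be an integer, $X=\nu N/2$ and $L=\ln(1+N/\nu)$. Give the nodes $i=\nu+1,\dots,\nu+N$ the degrees $k_i=\lfloor X/i\rfloor$, raising the first by one if the sum is odd. For large $N$ there are simple graphs with these degrees, and every one of them has*
$$Q\ge1-CL^{-1/2}\to1,$$
*with an absolute constant $C$. In contrast, $\langle\sqrt k\rangle/\langle k\rangle\to0$.*

*Proof.* Write $d_s=k_{\nu+s}$ and $d_s^*=\#\{i:k_i\ge s\}$. A nonincreasing sequence with even sum is graphical if $\sum_{s\le t}(d_s^*-1-d_s)\ge0$ whenever $d_t\ge t$ [19]. The term $s=1$ is at least $N/2-2$. If $s\ge2$ and $d_s\ge s$, then $s(s+\nu)\le X$. This gives $X/s-\nu\ge X/(s+\nu)$ and so $d_s^*\ge d_s$. There are at most $\sqrt X=o(N)$ such terms, each at least $-1$. The sequence is therefore graphical.

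Put $u_i=\ln(i/\nu)\in(0,L]$. Comparison with integrals, using $N\le X$, gives
$$2M=X\big(L+O(1)\big),\qquad\sum_ik_iu_i=X\big(L^2/2+O(L)\big).$$
In particular $\langle\sqrt k\rangle/\langle k\rangle\le\langle k\rangle^{-1/2}\to0$.

In any simple realization, choose an oriented edge $(i,j)$ uniformly at random. Then $\mathbb E(u_i+u_j)=L+O(1)$. The inequality $u_i+u_j\le L-t$ implies $ij\le4Xe^{-t}$, which holds for at most $4XLe^{-t}$ ordered pairs. Each pair carries at most one edge, so this event has probability at most $Ce^{-t}$. Together with the value of the mean, this yields
$$\mathbb E|u_i+u_j-L|=O(1).$$

The coordinate $\zeta_i=|u_i-L/2|$ satisfies $|\zeta_i-\zeta_j|\le|u_i+u_j-L|$. Partition the nodes according to $\zeta_i$, using a randomly shifted grid of spacing $\sqrt L$. The expected fraction of edges cut is $O(L^{-1/2})$, so some shift achieves this bound. Every part has total degree at most $X(2\sqrt L+O(1))$. The null model term in (1) is therefore also $O(L^{-1/2})$. ∎

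In conclusion, for uniformly random simple graphs under the hypotheses of Theorems 1 and 2, the modularity is of the order of the larger of two terms. One comes from fluctuations and has the order predicted by RB. The other comes from the exclusion of multiple edges and grows with the density. No change of the prefactors can extend (2) beyond $\langle k\rangle\asymp N^{4/5}$ in the setting of Theorem 1, or beyond (23) for scale free degrees with $2<\kappa\le4$. Below these thresholds we have established the order of $Q$, but not its prefactor. Above them, a significance test that compares $Q$ with any fixed multiple of (2) will whp report communities in a graph that is uniformly random given its degrees.

---

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral, Phys. Rev. E **70**, 025101(R) (2004).

[3] S. Fortunato, Phys. Rep. **486**, 75 (2010).

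[4] J. Reichardt and S. Bornholdt, *Partitioning and modularity of graphs with arbitrary degree distribution*, arXiv:cond-mat/0606295.

[5] A. Dembo, A. Montanari, and S. Sen, Ann. Probab. **45**, 1190 (2017).

[6] C. McDiarmid and F. Skerman, Random Struct. Algorithms **57**, 211 (2020).

[7] V. Agdur, N. Kamčev, and F. Skerman, arXiv:2307.07271.

[8] C. McDiarmid and F. Skerman, arXiv:2509.22066.

[9] J. Park and M. E. J. Newman, Phys. Rev. E **68**, 026112 (2003).

[10] S. Chatterjee, P. Diaconis, and A. Sly, Ann. Appl. Probab. **21**, 1400 (2011).

[11] A. Barvinok and J. A. Hartigan, Random Struct. Algorithms **42**, 301 (2013).

[12] B. Mehrdad, arXiv:2611.02187 and arXiv:2611.02191.

[13] A. Liebenau and N. Wormald, J. Eur. Math. Soc. **26**, 1 (2024).

[14] A. Barvinok and A. Samorodnitsky, Israel J. Math. **158**, 159 (2007).

[15] D. R. Fulkerson, A. J. Hoffman, and M. H. McAndrew, Canad. J. Math. **17**, 166 (1965).

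[16] A. Berger, arXiv:1212.5443.

[17] B. Bollobás and A. D. Scott, *Discrepancy in graphs and hypergraphs*, in *More Sets, Graphs and Numbers* (Springer, 2006).

[18] C. I. Del Genio, T. Gross, and K. E. Bassler, Phys. Rev. Lett. **107**, 178701 (2011).

[19] G. Sierksma and H. Hoogeveen, J. Graph Theory **15**, 223 (1991).
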